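\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\val}{val}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Minimal information disclosure may require\\ almost exponentially long messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender broadcasts a message $p$ to a fixed number of receivers. Receiver $i$ knows an input $x_i$ and needs an output $y_i$, both of length at most $n$. The message discloses $C(t)-C(t|p)$ bits about a string $t$, where $C$ is Kolmogorov complexity. How long must $p$ be to make the disclosure minimal with logarithmic accuracy? For one receiver, linear length is enough. We prove that for two receivers polynomial length is not enough, even if the eavesdropper has no a priori information. For every large $k$ there are inputs and outputs of length $n=O(k^2)$ such that the least disclosure about the inputs, over messages of length at most $L$, equals $k-\log L+O(\log k)$ for all $L$ from a constant multiple of $n$ up to $2^k$. For every $\delta>0$ the same holds with inputs of length $O(k^{1+\delta})$, outputs of length $O(k)$, and a number of receivers depending only on $\delta$. Thus length $2^{n^{1-\delta}}$ may be necessary, whereas length $O(n2^n)$ always suffices. In our examples a sender with private random bits can generate the optimal messages.
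\end{abstract}

\section{Introduction}\label{s1}

Consider a sender and $r$ receivers. Receiver $i$ holds a binary string $x_i$, its \emph{input}, and has to learn a string $y_i$, its \emph{output}. All these strings have length at most $n$ and are known to the sender. An eavesdropper reads every channel, so when studying secrecy we may assume that one message $p$ goes to all receivers. The message must make every complexity $C(y_i|p,x_i)$ small.

What the eavesdropper learns about a string $t$ is measured by
$$
I(p:t)=C(t)-C(t|p).
$$
Following Vereshchagin~\cite{ver}, we speak of \emph{private disclosure} when $t$ is the tuple of inputs, and of \emph{total disclosure} when $t$ is the tuple of all inputs and outputs. If the eavesdropper has a priori information $s$, then both complexities are taken conditional on $s$.

The two closest earlier papers are~\cite{much} and~\cite{ver}. An.~Muchnik~\cite{much} treated one receiver and $t=y$. He found the minimal disclosure and showed that, in the absence of $s$, a message of length $C(y|x)$ attains it. For arbitrary $s$ his optimal message is the table of a function, so its length is exponential. He also gave examples in which no message of complexity below a given $l$ is optimal. In those examples $s$ itself has complexity above $l$. They therefore do not tell us whether long messages are needed when all given strings are short.

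Vereshchagin~\cite{ver} treated two receivers and required the message to be simple relative to the sender's strings. Under that requirement the total disclosure is just the complexity of the message. He determined the minimum for the networks in which some of the four strings are identified. For the general network it is not a function of the complexities of the strings and their tuples~\cite{vermuch,ver}. The paper~\cite{ver} ends with two questions on one receiver and unrestricted messages. Can Muchnik's minimum be attained with polynomial length? What happens for an arbitrary target $t$?

We study the general problem behind the first question: \emph{how long must a message be in order to disclose as little as possible?} For random variables, where the two-receiver network is known as computation broadcast~\cite{sj}, the answer is immediate: Carath\'eodory's theorem provides an optimal message of $O(n)$ bits. For individual strings the answer turns out to be different. Our results are as follows.
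\begin{itemize}
\item For one receiver we find the minimal disclosure for all $s,t$ of length at most $n$ and attain it with length $O(n)$. This answers both questions of~\cite{ver}, and it is an easy consequence of Muchnik's theorem on conditional descriptions.
\item For every fixed number of receivers, length $O(n2^n)$ suffices. For stochastic tuples of strings, with no a priori information, length $O(n)$ suffices.
\item For two receivers there are strings for which the private disclosure can be made $O(\log n)$, but only by messages of length $2^{\Omega(\sqrt n)}$. Every message of polynomial length, and every transmission in the sense of~\cite{ver}, discloses $\Omega(\sqrt n)$ bits about the inputs. We find the whole trade-off for these strings: up to a logarithmic term, each doubling of the length saves one bit. The same gap holds for the total disclosure.
\item For every $\delta>0$ there is a network with a constant number of receivers in which $\sqrt n$ can be replaced by $n^{1-\delta}$. There the gap is a constant fraction of the total length of the outputs.
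\end{itemize}
The last two items are the main results. They show that private random bits can reduce disclosure, and that almost exponentially many of them may be needed. Our gaps are sublinear in the length of the inputs. So they concern the logarithmic accuracy used in~\cite{much} and in the first question above, and not the accuracy $o(n)$ used in some definitions of~\cite{ver}.

The proofs combine a game argument, in the style surveyed in~\cite{game}, with tools from probabilistically checkable proofs. Reading a value of a polynomial from a random line is an idea of Beaver and Feigenbaum~\cite{bf}. Section~\ref{s-many} adapts the composition method of Dinur, Fischer, Kindler, Raz and Safra~\cite{dfkrs}; see also~\cite{dhk}. What we add is Theorem~\ref{th-transfer}, which turns such proof systems into strings with a prescribed trade-off between length and disclosure.

Section~\ref{s2} lists the known facts that we use. Section~\ref{s3} gives the definitions and the upper bounds on length. The main theorems are stated and proved in Section~\ref{s4}.

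\section{Preliminaries}\label{s2}

Logarithms are binary. The pair of strings $x,y$ is encoded as $[x,y]=0^{|x|}1xy$. We fix an optimal programming language $U$ and let $C(x|y)=\min\{|e| : U(e,y)=x\}$. An empty second argument of $C$ or $U$ is omitted. We write
$$
I(p:t|s)=C(t|s)-C(t|p,s).
$$
We use the standard properties of $C$; see~\cite{suv}. In particular, the relation $C(x|y)<m$ is enumerable, and an element of an enumerable set of size $N$ is specified by the enumerating program and $\lceil\log N\rceil$ more bits.

Commutativity of information has an error term that is logarithmic in the complexities involved, and this term cannot be dropped~\cite{gacs}. For a very long $p$ the order of the arguments of $I$ therefore matters. We apply commutativity only to strings of length $O(n)$.

\begin{theorem}[Muchnik~\cite{muchnik}]\label{th-muchnik}
For all strings $a,b,z$ of length at most $n$ there are strings $u,v$, one a prefix of the other, such that $|u|=C(z|a)$, $|v|=C(z|b)$, and both $C(z|u,a)$ and $C(z|v,b)$ are $O(\log n)$.
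\end{theorem}

The degree of a polynomial means its total degree. By the Schwartz--Zippel lemma, two distinct polynomials of degree at most $d$ agree on at most a fraction $d/N$ of any grid whose sides have at least $N$ elements. We also need a standard bound on list size.

\begin{lemma}\label{l-list}
Let $0<\eta\le1$. Consider a family of functions on a finite set, any two of which agree on at most a fraction $\eta^2/5$ of the points. Then fewer than $2/\eta$ of them agree with a given function on a fraction $\eta$ or more.
\end{lemma}
\begin{proof}
Otherwise take $N=\lceil2/\eta\rceil\le3/\eta$ such functions. The union of their sets of agreement has density at least $N\eta-(N^2/2)(\eta^2/5)\ge2-0.9>1$.
\end{proof}

The next theorem is a weak form of the soundness of the plane-point test. It is used only in Section~\ref{s-many}.

\begin{theorem}[Raz and Safra~\cite{rs}; Moshkovitz and Raz~\cite{mr}]\label{th-ldt}
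There is a constant $c\ge1$ with the following property. Let $M\ge2$, $\Delta\ge1$, $0<\eta\le1/2$, and let $F$ be a prime field with $|F|\ge(M\Delta/\eta)^c$. Let $f:F^M\to F$. Suppose that each $v=(v_0,v_1,v_2)\in(F^M)^3$ is assigned a bivariate polynomial $G_v$ of degree at most $\Delta$, and that
$$
\Pr_{v,\tau_1,\tau_2}\bigl[G_v(\tau_1,\tau_2)=f(v_0+\tau_1v_1+\tau_2v_2)\bigr]\ge\eta .
$$
Then $f$ agrees with some polynomial of degree at most $\Delta$ on at least a fraction $\eta^c$ of $F^M$.
\end{theorem}

Usually polynomials are assigned to planes rather than to their parametrizations. Our form follows from that one, because $v_1,v_2$ are linearly dependent with probability at most $2/|F|$, and for each plane we may keep its best polynomial.

\section{Messages of arbitrary length: definitions and first results}\label{s3}

\subsection{Main definitions}

The number $r$ of receivers is fixed, and hidden constants may depend on it. We write $\bx=(x_1,\dots,x_r)$ and $\by=(y_1,\dots,y_r)$. In this section $x_i,y_i,s,t$ have length at most $n$, and $\eps\le n$.

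\begin{definition}
A string $p$ of any length is an \emph{$\eps$-message} for $\bx,\by$ if $C(y_i|p,x_i)<\eps$ for all $i$. Its \emph{private disclosure} is $I(p:\bx)$ and its \emph{total disclosure} is $I(p:\bx,\by)$.
\end{definition}

The transmissions of~\cite{ver} are essentially those $\eps$-messages for which $C(p|\bx,\by)=O(\eps)$. They have complexity $O(n)$.

Every $\eps$-message satisfies $C(\bx,\by|p)=C(\bx|p)+O(\eps+\log n)$. Hence
\begin{equation}\label{eq-total}
I(p:\bx,\by)=I(p:\bx)+C(\by|\bx)+O(\eps+\log n),
\end{equation}
and the same messages minimize both kinds of disclosure.

\begin{remark}
Cut bounds hold for messages of any length. Let $A,B$ be subtuples of $T=(\bx,\by)$ with $C(B|p,A)=O(\eps)$. Then $C(T|p)\le C(A)+C(T|A,B)$, and so $I(p:T)\ge C(B|A)$, both with accuracy $O(\eps+\log n)$. In the five networks of~\cite{ver} that arise by identifying strings, short messages attain a bound of this kind. So among the networks of that paper, only the general two-receiver one can have its total disclosure reduced by long messages.
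\end{remark}

\subsection{One receiver}

\begin{theorem}\label{th-one}
Let $r=1$, with input $x$ and output $y$, and let
$$
D=\max\{0,\ I(x,y:t|s)-C(x|s)\}.
$$
Every $\eps$-message $p$ has $I(p:t|s)\ge D-\eps-O(\log n)$. Some $O(\log n)$-message $p$ of length $O(n)$ has $I(p:t|s)\le D+O(\log n)$.
\end{theorem}
\begin{proof}
We omit terms $O(\log n)$. The lower bound follows from $C(t|p,s)\le C(t|s)$ and
$$
C(t|p,s)\le C(x|s)+\eps+C(t|x,y,s).
$$

For the upper bound, apply Theorem~\ref{th-muchnik} to $z=[x,y]$, $a=[x,s]$ and $b=[t,s]$, and let $p=[s,u]$. Including $s$ costs nothing, since the eavesdropper already has it. The receiver finds $z$ from $p$ and $x$.

Let $u'$ be the shorter of $u,v$. Given $t,s$, the string $z$ has complexity $|v|$, and it can be found from $u'$ and the remaining $|v|-|u'|$ bits of $v$. Hence $C(u|t,s)\ge C(u'|t,s)\ge|u'|$, and
$$
I(p:t|s)=C(u|s)-C(u|t,s)\le|u|-|u'|=\max\{0,\ C(z|x,s)-C(z|t,s)\}.
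$$
By the chain rule the last expression equals $D$.
\end{proof}

By adding the receiver's $O(\log n)$-bit program to $p$, we can also achieve $U(p,x)=y$, as is required in the question of~\cite{ver}.

\subsection{Any number of receivers}

A \emph{table} is a tuple $f=(f_1,\dots,f_r)$ of total functions from the set of strings of length at most $n$ to itself. It is written down with $O(n2^n)$ bits. It \emph{fits} a tuple $(\bx,\by,t)$ if $f_i(x_i)=y_i$ for all $i$. The next proof extends Muchnik's argument~\cite{much} to several receivers.

\begin{theorem}\label{th-table}
For all $\bx,\by,s,t$ there is a fitting table $f$ such that every $\eps$-message $p$ has $I(p:t|s)\ge I(f:t|s)-r\eps-O(\log n)$.
\end{theorem}
\begin{proof}
Choose a fitting table $f$ with the largest $h=C(t|f,s)$. Let $S$ consist of all tuples $(\bx',\by',t')$ of strings of length at most $n$ such that $C(t'|f',s)\le h$ for every table $f'$ that fits them. This set contains our tuple and is enumerable given $s,n,h$.

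Let $e_i$ be programs shorter than $\eps$ with $U(e_i,[p,x_i])=y_i$. Enumerate the tuples of $S$ that satisfy $U(e_i,[p,x'_i])=y'_i$ for all $i$. A single table fits all of them, so they have fewer than $2^{h+1}$ different last components. One of these components is $t$. Thus $C(t|p,s)\le h+r\eps+O(\log n)$.
\end{proof}

For a typical element of a simple set, the restricted messages of~\cite{ver} are already optimal.

\begin{theorem}\label{th-stoch}
Let $T=(\bx,\by,t)$ belong to a set $S$ of tuples of strings of length at most $n$, where $C(S)\le\alpha\le n$ and $C(T)\ge\log|S|-\alpha$. Then for every $\eps$-message $p$ there is an $(\alpha+O(\log n))$-message $p'$ of length $O(n)$ with
$$
C(p'|T)\le\alpha+O(\log n),\qquad I(p':t)\le I(p:t)+O(\eps+\alpha+\log n).
$$
\end{theorem}
\begin{proof}
Let $h=\max\{0,\lfloor C(t|p)-r\eps-\alpha-c_0\log n\rfloor\}$ for a large constant $c_0$. As long as possible, remove from $S$ the first group of $2^h$ tuples that have distinct last components and a common fitting table.

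The tuple $T$ gets removed. For $h=0$ this is clear. If $h>0$ and $T$ remained, then the enumeration from the previous proof, applied to the remaining tuples, would give $C(t|p)\le h+r\eps+\alpha+O(\log n)$. This contradicts the choice of $h$.

Let $p'$ be the number of the group containing $T$, so that $|p'|\le\log|S|-h+1$. Given $S$ and $h$, we can find $p'$ from $T$, each $y_i$ from $p',x_i$, and $T$ from $p',t$. The last fact gives $C(t|p')\ge C(T)-|p'|-\alpha-O(\log n)\ge h-2\alpha-O(\log n)$.
\end{proof}

\section{Main results}\label{s4}

From now on the eavesdropper has no a priori information.

\begin{theorem}\label{th-two}
Let $r=2$. For all sufficiently large $k$ there are inputs $\bx$ and outputs $\by$ of length at most $n=O(k^2)$ with the following properties.
\begin{itemize}
\item[(a)] For every $\eps$, every $\eps$-message $p$ satisfies
$$
I(p:\bx)\ge k-\log(C(p)+2)-r\eps-O(\log k).
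$$
\item[(b)] A fixed probabilistic algorithm, given $k,\bx,\by$ and an integer $0\le\lambda\le k$, outputs an $O(1)$-message $p$ of length $O(n2^\lambda)$. With probability at least $1-1/k$ this message satisfies
$$
I(p:\bx)\le k-\lambda+O(\log k).
$$
\end{itemize}
\end{theorem}

\begin{theorem}\label{th-many}
For every $\delta>0$ there is $r$ such that, for all sufficiently large $k$, there are inputs of length at most $n=O(k^{1+\delta})$ and outputs of length $O(k)$ with properties (a) and (b). The hidden constants depend on $\delta$.
\end{theorem}

Let $\eps$ be at least the constant from (b) and at most $O(\log k)$. By (a) and (b), the least private disclosure among $\eps$-messages of length at most $L$ is
$$
k-\log L+O(\log k)
$$
for all $L$ from a constant multiple of $n$ up to $2^k$. In particular, logarithmic private disclosure is possible, but it requires length $2^{k-O(\log k)}$.

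By~\eqref{eq-total}, the longest messages in (b) attain the cut bound $C(\by|\bx)$ for the total disclosure. All messages of polynomial complexity exceed it by at least $k-O(\log k)$. This applies to the transmissions of~\cite{ver}, and to every sender who uses only polynomially many random bits.

\subsection{Reading schemes}

Both theorems are derived from proof systems of the following kind. Several provers hold a list of $K=2^k$ secrets. A verifier checks a claim about the $j$th secret without telling the first prover anything about $j$. We write $[K]=\{1,\dots,K\}$.

\begin{definition}
A \emph{reading scheme} with $r$ provers and parameter $k$ consists of:
\begin{itemize}
\item non-empty finite sets $F$ and $\Omega$; the elements of $F$ are called \emph{secrets}, and the pairs $\theta=(j,\omega)\in[K]\times\Omega$ are called \emph{tests};
\item for each test $\theta$, \emph{questions} $u_1(\theta),\dots,u_r(\theta)$, whose tuple $u(\theta)$ determines $\theta$;
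\item finite sets $A_1,\dots,A_r$ of \emph{answers}, and a predicate $V(\theta,\beta,a_1,\dots,a_r)$, where $\beta\in F$ and $a_i\in A_i$;
\item for each $b\in F^K$, \emph{honest strategies} $f_1^b,\dots,f_r^b$, where $f_i^b$ maps the questions of prover $i$ to $A_i$.
\end{itemize}
We write $a(\theta,b)$ for the tuple of honest answers $f_i^b(u_i(\theta))$. For a partial strategy $f_1$ of the first prover, let
$$
\val(j,\beta,f_1)=\max_{f_2,\dots,f_r}\ \Pr_\omega\bigl[V\bigl(\theta,\beta,f_1(u_1(\theta)),\dots,f_r(u_r(\theta))\bigr)\bigr].
$$
Here $\theta=(j,\omega)$ with $\omega$ uniform in $\Omega$, and an undefined answer makes $V$ false. We impose three conditions.
\begin{itemize}
\item[(S1)] The distribution of $u_1(j,\omega)$ for uniform $\omega$ does not depend on $j$.
\item[(S2)] $V(\theta,b_j,a(\theta,b))$ holds for all $b\in F^K$ and all $\theta=(j,\omega)$.
\item[(S3)] For all $j$ and all total $f_1$, the average of $\val(j,\beta,f_1)$ over $\beta\in F$ is at most $2^{-k}$.
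\end{itemize}
The scheme has \emph{size $n$} if $n\ge k$ and all secrets, questions and answers are strings of length at most $n$.
\end{definition}

Extending $f_1$ cannot decrease $\val$, so (S3) also holds for partial strategies.

\begin{theorem}\label{th-transfer}
Fix $r$. Suppose that for all large $k$ a reading scheme with $r$ provers and of size $n=n(k)$ can be computed from $k$. Then for all large $k$ there are a test $\theta$ and answers $y_i\in A_i$ such that $\bx=u(\theta)$ and $\by$ have properties (a) and (b).
\end{theorem}

The idea is to announce the secrets one at a time, and to stop forever at some moment $j$. The first receiver does not know $j$. So once its decoding function is defined, the message is committed to predictions about the secrets yet to come. We choose those secrets so as to defeat the predictions. A message of complexity $2^\lambda$ then works at only about $2^\lambda$ moments, and hence reveals $k-\lambda$ bits about $j$. On the other hand, a message that guesses a whole block of secrets might have worked at any moment of that block. We will arrange that the eavesdropper cannot use it to locate $j$ within the block.

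\begin{proof}
Let $\gamma=1/(8(k+1))$.

\medskip
\emph{Tickets.} We first define the messages to be used in (b). They rely on a sampling argument like Newman's~\cite{newman}. For every sequence $\pi$ of at most $K$ secrets we fix extensions $\pi^{(1)},\dots,\pi^{(N)}\in F^K$ of $\pi$ with the following property:
\begin{quote}
$(*)$ for every test $\theta$, the distribution of $a(\theta,\pi^{(e)})$ for uniform $e\in[N]$ is within statistical distance $\gamma$ of the distribution of $a(\theta,b)$ for a uniform extension $b$ of $\pi$.
\end{quote}
There are at most $2^{r(n+1)}$ tests and at most $2^{r(n+1)}$ tuples of answers. By Hoeffding's inequality and the union bound, some $N=2^{O(n)}$ extensions approximate all the relevant probabilities within $\gamma2^{-r(n+1)}$. They satisfy $(*)$. We use the same $N$ for all $\pi$, and take the first suitable choice of extensions.

For $0\le\lambda\le k$ split $[K]$ into \emph{$\lambda$-blocks} of $2^\lambda$ consecutive numbers. A \emph{$\lambda$-ticket} is a tuple $\mu=(k,\lambda,B,b',e)$, where $B$ is a $\lambda$-block, $b'\in F^B$ and $e\in[N]$. Its length is $O(n2^\lambda)$.

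Suppose that the secrets preceding $B$ have been announced, and let $\pi$ be their sequence followed by $b'$. The \emph{meaning} of $\mu$ is then $b^\mu=\pi^{(e)}$. When exactly $b_1,\dots,b_j$ have been announced, we call the ticket \emph{current} if $j\in B$ and $b'_i=b_i$ for all $i\in B$ with $i\le j$.

\medskip
\emph{The game.} Builder plays against Opponent. Opponent maintains the following objects, which are initially empty and can only be extended:
\begin{itemize}
\item for each $\lambda$ and each $\lambda$-ticket $\mu$, a set $D(\mu)$ of at most $2^\lambda|\Omega|\gamma/k$ tests;
\item for each string $\nu$ of length at most $K$, a partial strategy $g_\nu$ of the first prover.
\end{itemize}
There are at most $K$ rounds. Round $j$ begins with Builder announcing $b_j\in F$. Each string $\nu$ is then \emph{charged} the amount $\val(j,b_j,g_\nu)$, for the present $g_\nu$. If the total charge of some $\nu$ exceeds $2|\nu|+4$, then Opponent wins at once. Otherwise he replies by extending his objects.

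Let $\omega\in\Omega$, let $a$ be a tuple of answers, and put $\theta=(j,\omega)$. Consider the current $\lambda$-tickets $\mu$ with $a(\theta,b^\mu)=a$. The pair $(\omega,a)$ is \emph{$\lambda$-safe} if such tickets exist and at most a fraction $1/k$ of them have $\theta\in D(\mu)$. It is \emph{safe} if it is $\lambda$-safe for all $\lambda=0,\dots,k$.

The reply \emph{closes} the round if no pair is safe after it. If the reply does not close the round, then Builder wins. If all $K$ rounds are closed, then Opponent wins.

\begin{lemma}\label{l-game}
Builder has a winning strategy, and it can be computed from $k$.
\end{lemma}
\begin{proof}
The game is finite and has perfect information. So one of the players has a winning strategy, and exhaustive search finds it. Fix a deterministic strategy of Opponent, and let Builder announce the coordinates of a uniformly random $b\in F^K$. It suffices to show that Opponent wins with probability less than $1$.

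First consider the charges. We have $2^z\le1+z$ for $0\le z\le1$, and $b_j$ is independent of the earlier play. By (S3), the expectation of $2$ raised to the total charge of $\nu$ is therefore at most $(1+2^{-k})^K<3$. By Markov's inequality, some string is overcharged with probability at most
$$
\sum_\nu 3\cdot2^{-2|\nu|-4}\le 3/8 .
$$

Now choose a test $\theta=(j,\omega)$ uniformly and independently of $b$. Let $X_\lambda$ be the event that Opponent replies in round $j$ and that $(\omega,a(\theta,b))$ is not $\lambda$-safe after this reply. If all rounds are closed, then some $X_\lambda$ occurs. We claim that $\Pr[X_\lambda]\le2\gamma$.

Let $B$ be the $\lambda$-block containing $j$. Choose $e\in[N]$ uniformly and independently, and let $\mu=(k,\lambda,B,b|_B,e)$. Condition on $\theta$ and on values $b_1,\dots,b_j$ for which Opponent replies in round $j$. The sets $D(\cdot)$ after the reply are then fixed, and $\mu$ is uniform among the current $\lambda$-tickets. By $(*)$, averaged over the remaining secrets of $B$, the distributions of $a(\theta,b)$ and $a(\theta,b^\mu)$ are within distance $\gamma$.

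If a possible value of $a(\theta,b^\mu)$ does not give a $\lambda$-safe pair, then given that value we have $\theta\in D(\mu)$ with probability greater than $1/k$. So the conditional probability of $X_\lambda$ is at most $\gamma$ plus $k$ times the conditional probability that $\theta\in D(\mu)$. Removing the conditioning, we get
$$
\Pr[X_\lambda]\le\gamma+k\Pr[\theta\in D^*(\mu)],
$$
where $D^*(\mu)$ is the set $D(\mu)$ at the end of the play. Given $b$, $B$ and $e$, the set $D^*(\mu)$ is fixed, while $\theta$ is uniform in $B\times\Omega$. Hence $\Pr[\theta\in D^*(\mu)]\le\gamma/k$, and the claim follows.

Altogether, Opponent wins with probability at most $3/8+2\gamma(k+1)=5/8$.
\end{proof}

\emph{The strings.} We let Builder's winning strategy play against an Opponent who enumerates, step by step, the following objects. For a $\lambda$-ticket $\mu$, the set $D(\mu)$ consists of the tests $\theta$ with
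\begin{equation}\label{eq-D}
C(u(\theta)|\mu)<\log(2^\lambda|\Omega|\gamma/k)-1 .
\end{equation}
This set obeys the size restriction. For $\nu=[e,d]$ he lets
$$
g_\nu(u)=U(e,[U(d),u])
$$
whenever this value is defined and belongs to $A_1$. The other $g_\nu$ stay empty. In each round he continues the enumeration until the objects found so far close the round, and then he submits them as his reply. The whole play is computable from $k$.

Since Builder's strategy is winning, no string is overcharged, and some round $j$ begins but is never closed. All the objects are finite, so they reach their final values during this round. Hence some pair $(\omega,\by)$ is safe for the final sets $D(\mu)$. Let $\theta=(j,\omega)$ and $\bx=u(\theta)$. We have $\by=a(\theta,b^\mu)$ for a current ticket $\mu$, and $b^\mu_j=b_j$. So $V(\theta,b_j,\by)$ holds by (S2).

\medskip
\emph{Proof of (b).} The sender finds $\theta$ from $k$ and $\bx$, and simulates the play until $b_j$ is announced. She then outputs a uniformly random current $\lambda$-ticket $\mu$ among those with $a(\theta,b^\mu)=\by$.

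Receiver $i$ simulates the play until the secrets preceding the block of $\mu$ are announced. It then computes $b^\mu$ and $f_i^{b^\mu}(x_i)=y_i$. Thus $\mu$ is an $O(1)$-message.

The pair $(\omega,\by)$ is $\lambda$-safe. So with probability at least $1-1/k$ inequality~\eqref{eq-D} fails, and then
$$
C(\bx|\mu)\ge\lambda+\log|\Omega|-O(\log k).
$$
There are $2^k|\Omega|$ tests, so $C(\bx)\le k+\log|\Omega|+O(\log k)$. This proves (b). Taking $\lambda=k$, we also obtain
\begin{equation}\label{eq-Cx}
C(\bx)\ge k+\log|\Omega|-O(\log k).
\end{equation}

\medskip
\emph{Proof of (a).} Let $p$ be an $\eps$-message and $\lambda=\lceil\log(C(p)+2)\rceil$. We may assume that $\eps\le k$ and $\lambda<k$, since otherwise (a) is trivial. Take programs $e_i$ shorter than $\eps$ with $U(e_i,[p,x_i])=y_i$. Let $d$ be the first program for $p$ found by running all programs of length at most $2^\lambda$ in parallel. The string $\nu=[e_1,d]$ has length at most $2k+1+2^\lambda\le K$.

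Let $W$ be the set of tests $\theta'=(j',\omega')$ such that
\begin{itemize}
\item round $j'$ begins, and $g_\nu(u_1(\theta'))$ gets defined during round $j'$ or earlier;
\item all the values $a_i=U(e_i,[p,u_i(\theta')])$ are defined, lie in the respective sets $A_i$, and satisfy $V(\theta',b_{j'},a_1,\dots,a_r)$.
\end{itemize}
This set is enumerable given $p,k,\lambda,e_1,\dots,e_r$. It contains $\theta$, because round $j$ lasts forever.

Let us count the tests in $W$. For a fixed $j'$, consider those for which $g_\nu(u_1(\theta'))$ was already defined when $b_{j'}$ was announced. Their number is at most $|\Omega|$ times the charge of $\nu$ in round $j'$. Over all rounds this gives at most $(2|\nu|+4)|\Omega|$ tests.

For every other test in $W$, the question $u_1(\theta')$ lies in the set of arguments added to the domain of $g_\nu$ during round $j'$. These sets are disjoint for different rounds. By (S1), their probabilities are all computed under the same distribution, so they add up to at most $1$. This gives at most $|\Omega|$ further tests.

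Hence $|W|\le(2|\nu|+5)|\Omega|$. Specifying $\theta$ by its number in $W$, we get
$$
C(\bx|p)\le\log|\Omega|+\lambda+r\eps+O(\log k).
$$
Together with~\eqref{eq-Cx}, this proves (a).
\end{proof}

\subsection{Two receivers}

\begin{proof}[Proof of Theorem~\ref{th-two}]
By Theorem~\ref{th-transfer}, it is enough to construct a reading scheme of size $O(k^2)$ with two provers. Let $F$ be the smallest prime field with more than $2^{3k+6}$ elements. Identify $[K]$ with $\{0,1\}^k\subset F^k$. Let $\Omega$ consist of the pairs $(v,\tau)$ with $v\in F^k$ and $\tau\in F\setminus\{0\}$. The questions are
$$
u_1=(j+\tau v,\ \tau),\qquad u_2=(j,v).
$$
The first answer is an element $a\in F$. The second is a univariate polynomial $G$ of degree at most $k$. The predicate $V$ says that $G(0)=\beta$ and $G(\tau)=a$. All these objects have length $O(k^2)$, and the questions determine the test.

The question $u_1$ is uniform in $F^k\times(F\setminus\{0\})$, which gives (S1).

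For $b\in F^K$ let $Q$ be the multilinear polynomial with $Q(j)=b_j$ for all $j\in\{0,1\}^k$. The honest answers are $a=Q(j+\tau v)$ and $G(X)=Q(j+Xv)$. This gives (S2).

To verify (S3), fix $j$ and $f_1$, and let $\eta=2^{-k-1}$. Note that $k/(|F|-1)\le\eta^2/5$. So by Lemma~\ref{l-list}, for each $v$ fewer than $2/\eta$ polynomials $G$ satisfy $G(\tau)=f_1(j+\tau v,\tau)$ for a fraction $\eta$ or more of the non-zero $\tau$. Unless $\beta$ is the value at $0$ of one of them, every answer to the question $(j,v)$ is accepted with probability less than $\eta$. Averaging over $v$ and $\beta$, we see that the mean of $\val(j,\beta,f_1)$ is at most
$$
\eta+\frac{2}{\eta|F|}\le2^{-k}.\qedhere
$$
\end{proof}

\subsection{A constant number of receivers}\label{s-many}

To shorten the questions we have to use polynomials in fewer variables. Their degree is then large, and a restriction of such a polynomial is too long to be an answer. So we hand the restriction to a new prover, rewritten as a polynomial of smaller degree, and repeat this a constant number of times.

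Fix $\ell\ge2$. Let $F$ be a prime field with $|F|>\ell$, and let
$$
R=(F\setminus\{0,\dots,\ell-1\})\times F^2 .
$$
Let $1\le i\le\ell$, let $z=(z_0,\dots,z_{i-1})$ be a tuple of points of $F^M$, and let $v=(v_0,v_1,v_2)\in(F^M)^3$. Define a map $\varphi_{z,v}:F^3\to F^M$ by
$$
\varphi_{z,v}(\sigma,\tau_1,\tau_2)=\Gamma(\sigma)+\sigma(\sigma-1)\cdots(\sigma-i+1)\,v_0+\tau_1v_1+\tau_2v_2 ,
$$
where $\Gamma$ is the curve of degree less than $i$ with $\Gamma(l)=z_l$ for $0\le l<i$. This map has degree at most $i$, and $\varphi_{z,v}(l,0,0)=z_l$ for $0\le l<i$.

For $f:F^M\to F$, let $\LL(f,\Delta,\eta)$ be the set of polynomials of degree at most $\Delta$ that agree with $f$ on at least a fraction $\eta^c/2$ of the points. Here $c$ is the constant from Theorem~\ref{th-ldt}.

\begin{lemma}\label{l-manifold}
Let $M\ge2$, $\Delta\ge1$, $0<\eta\le1/2$ and $|F|\ge(\ell M\Delta/\eta)^{c'}$, where $c'$ is a sufficiently large absolute constant. Then $\LL=\LL(f,\Delta,\eta)$ has at most $4\eta^{-c}$ elements. Moreover, fix $z$ and assign to each $v$ a trivariate polynomial $G_v$ of degree at most $\Delta$. Then for uniform $v$ and $\rho\in R$,
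$$
\Pr\bigl[G_v(\rho)=f(\varphi_{z,v}(\rho))\ \text{ and }\ G_v\ne Q\circ\varphi_{z,v}\text{ for all }Q\in\LL\bigr]\le2\eta .
$$
\end{lemma}
\begin{proof}
The bound on $|\LL|$ follows from Lemma~\ref{l-list}. Call a point \emph{explained} if $f$ agrees at it with some member of $\LL$. Let $f'$ coincide with the monomial $X_1^{\Delta+1}$ at the explained points and with $f$ elsewhere.

Let $Q$ be any polynomial of degree at most $\Delta$. The explained points at which $Q=f'$ have density at most $(\Delta+1)/|F|\le\eta^c/2$. The unexplained points at which $Q=f'$ have density less than $\eta^c/2$: if $Q\in\LL$ there are none, and otherwise this follows from the definition of $\LL$. So $Q$ agrees with $f'$ on a fraction less than $\eta^c$.

Fix the first coordinate $\sigma$ of $\rho$. Then $v\mapsto\varphi_{z,v}(\sigma,\cdot,\cdot)$ is a bijection onto the set of affine maps $F^2\to F^M$. By Theorem~\ref{th-ldt}, the equality $G_v(\rho)=f'(\varphi_{z,v}(\rho))$ has probability less than $\eta$. Thus the part of our event in which $\varphi_{z,v}(\rho)$ is unexplained has probability less than $\eta$.

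In the remaining part, for some $Q\in\LL$ the distinct polynomials $G_v$ and $Q\circ\varphi_{z,v}$ agree at $\rho$. Their degrees are at most $\ell\Delta$. So this part has probability at most $|\LL|\,\ell\Delta/(|F|-\ell)\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-many}]
Choose $\ell$ with $3/(\ell-1)\le\delta$, and let $m=\lceil k^{1/(\ell-1)}\rceil$. We assume that $k$ is so large that $3\ell m\le2^{m-1}$. We construct a reading scheme with $r=\ell+2$ provers. Its set of secrets is a prime field $F$ of size $2^{O(k)}$, which is specified below.

\medskip
\emph{Reducing the degree.} For $1\le i<\ell$ let
$$
h_i=2^{m^{\ell-1-i}+1},\qquad M_i=3m,\qquad d_i=3m(h_i-1).
$$
In particular, $d_{\ell-1}=9m$. Let $d_\ell=1$, and let $M_\ell=O(m^3)$ be the number of monomials of degree at most $9\ell m$ in three variables. For $1\le i<\ell$ we define a polynomial map $E_i:F^3\to F^{M_{i+1}}$ of degree $2^{O(k)}$ with the following property:
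\begin{quote}
$(**)$ every trivariate polynomial of degree at most $id_i$ equals $Q\circ E_i$ for some polynomial $Q$ of degree at most $d_{i+1}$.
\end{quote}
For $i\le\ell-2$, the coordinates of $E_i$ are the three variables raised to the powers $1,h_{i+1},\dots,h_{i+1}^{m-1}$. We have $id_i<3\ell mh_i\le2^{m-1}h_i=h_{i+1}^m$, so $(**)$ follows by writing the exponents in base $h_{i+1}$. The coordinates of $E_{\ell-1}$ are all the monomials of degree at most $9\ell m$. In this case $(**)$ holds with a linear $Q$.

Since $h_1^{3m}\ge2^k$, we can identify $[K]$ with a subset of the grid $\{0,\dots,h_1-1\}^{3m}\subset F^{M_1}$. Every function on this subset extends to a polynomial of degree at most $d_1$.

\medskip
\emph{The scheme.} An element of $\Omega$ is a sequence
$$
\omega=(v^1,\rho_1,\dots,v^\ell,\rho_\ell),\qquad v^i\in(F^{M_i})^3,\quad\rho_i\in R.
$$
For a test $(j,\omega)$ we define tuples $z^i$ of $i$ points of $F^{M_i}$ and maps $\varphi_i$ by
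$$
z^1=(j),\qquad z^{i+1}=\bigl(E_i(0,0,0),\dots,E_i(i-1,0,0),E_i(\rho_i)\bigr),\qquad\varphi_i=\varphi_{z^i,v^i}.
$$
Let $H_0$ be empty, and for $i\ge1$ let $H_i=(j,v^1,\rho_1,\dots,v^{i-1},\rho_{i-1},v^i)$. Thus $H_i$ determines $\varphi_1,\dots,\varphi_i$ but does not contain $\rho_i$. The provers are as follows.
\begin{itemize}
\item For $i\le\ell$, prover $i$ is asked $(H_{i-1},\varphi_i(\rho_i))$ and answers with an element $a_i\in F$.
\item Prover $\ell+1$ is asked $H_\ell$ and answers with a trivariate polynomial $G$ of degree at most $\ell$.
\item Prover $\ell+2$ is asked $(j,\omega)$ and answers with the empty string. Its only purpose is to make the questions determine the test.
\end{itemize}
With the notation $a_0=\beta$, the predicate $V$ says that
\begin{equation}\label{eq-V}
G(l,0,0)=a_l\quad(0\le l<\ell),\qquad G(\rho_\ell)=a_\ell .
\end{equation}
The questions have length $O(m^3k)=O(k^{1+\delta})$, and the answers have length $O(k)$.

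The first question is $j+\sigma v^1_0+\tau_1v^1_1+\tau_2v^1_2$, where $\rho_1=(\sigma,\tau_1,\tau_2)$ and $\sigma\ne0$. It is uniform in $F^{M_1}$, so (S1) holds.

\medskip
\emph{Condition (S2).} Given $b$, let $Q_1$ be the first polynomial of degree at most $d_1$ that takes the value $b_j$ at $j$ for all $j\in[K]$. Using $(**)$, let $Q_{i+1}$ be the first polynomial of degree at most $d_{i+1}$ with
$$
Q_{i+1}\circ E_i=Q_i\circ\varphi_i .
$$
Then $Q_i$ depends only on $b$ and $H_{i-1}$. The honest answers are $a_i=Q_i(\varphi_i(\rho_i))$ and $G=Q_\ell\circ\varphi_\ell$.

Put $a_0=b_j$. We have $Q_i(z^i_l)=a_l$ for all $l<i$. Indeed, this holds for $i=1$, and the displayed identity gives $Q_{i+1}(z^{i+1}_l)=Q_i(z^i_l)$ for $l<i$ and $Q_{i+1}(z^{i+1}_i)=a_i$. The case $i=\ell$ yields~\eqref{eq-V}.

\medskip
\emph{Choice of the field.} Define, going down from $i=\ell$,
$$
\Delta_\ell=\ell,\qquad\Delta_i=\Delta_{i+1}\deg E_i,\qquad
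\eta_\ell=\frac{2^{-k}}{4\ell},\qquad\eta_i=\frac{\eta_\ell\,\eta_{i+1}^{c}}{4}.
$$
As $\ell$ is constant, all $\Delta_i$ and $1/\eta_i$ are $2^{O(k)}$. They do not depend on $F$. Let $F$ be the smallest prime field such that $|F|\ge h_1$, $|F|\ge2^{k+3}\eta_1^{-c}$, and Lemma~\ref{l-manifold} applies to every triple $M_i,\Delta_i,\eta_i$. Then $|F|=2^{O(k)}$.

\medskip
\emph{Condition (S3).} Fix $j$, $\beta$ and arbitrary strategies $f_1,\dots,f_{\ell+1}$. For $i\le\ell$ let
$$
\LL_i=\LL\bigl(f_i(H_{i-1},\cdot),\Delta_i,\eta_i\bigr).
$$
This list is determined by $H_{i-1}$. In particular, $\LL_1$ depends only on $f_1$.

The only \emph{candidate of level $\ell$} is the polynomial $G=f_{\ell+1}(H_\ell)$. For $i<\ell$, the \emph{candidates of level $i$} are the polynomials $Q\circ E_i$ with $Q\in\LL_{i+1}$. There are at most $4\eta_{i+1}^{-c}$ of them. In both cases the candidates of level $i$ have degree at most $\Delta_i$ and are determined by $H_i$.

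Say that level $i$ \emph{fails} if one of its candidates takes the value $a_i$ at $\rho_i$ but is not of the form $Q\circ\varphi_i$ with $Q\in\LL_i$. Condition on $v^1,\rho_1,\dots,v^{i-1},\rho_{i-1}$. Then the function $f_i(H_{i-1},\cdot)$ and the tuple $z^i$ are fixed, and the candidates depend only on $v^i$. Apply Lemma~\ref{l-manifold} to the first candidate, to the second one, and so on, replacing missing candidates by the zero polynomial. By the choice of $\eta_i$, level $i$ fails with probability at most $2\eta_\ell$. So some level fails with probability at most $2\ell\eta_\ell=2^{-k-1}$.

Assume that~\eqref{eq-V} holds and no level fails. We show by downward induction that each level $i$ has a candidate $G_i$ with
$$
G_i(l,0,0)=a_l\quad(0\le l<i),\qquad G_i(\rho_i)=a_i .
$$
For $i=\ell$ this is~\eqref{eq-V}. Given such a $G_i$, we have $G_i=P_i\circ\varphi_i$ for some $P_i\in\LL_i$, since level $i$ does not fail. Therefore $P_i(z^i_l)=a_l$ for all $l<i$. If $i>1$, then by the definition of $z^i$ we can take $G_{i-1}=P_i\circ E_{i-1}$. For $i=1$ we obtain $\beta=P_1(j)$ with $P_1\in\LL_1$.

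Thus $\val(j,\beta,f_1)\le2^{-k-1}$ for all but at most $|\LL_1|$ values of $\beta$. The average over $\beta$ is at most $2^{-k-1}+4\eta_1^{-c}/|F|\le2^{-k}$. So we have a reading scheme, computable from $k$, and Theorem~\ref{th-transfer} completes the proof.
\end{proof}

\section{Open questions}

1) Is there a fixed network in which long messages reduce the disclosure by $\Omega(n)$ bits compared with all messages of polynomial length? By Theorem~\ref{th-transfer}, it would suffice to find reading schemes of size $O(k)$ with a constant number of provers. This resembles the problem of constructing probabilistically checkable proofs with a constant number of queries and polynomially small error, discussed in~\cite{dfkrs,dhk}. For two receivers we do not know whether the exponent $1/2$ can be improved.

2) In our examples a message of length $2^\lambda$ saves about $\lambda$ bits. Can it save more? That is, can every message of length $2^\lambda$ be replaced by a message of polynomial length whose disclosure is larger by at most $\lambda+O(\log n)$?

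\end{document}
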